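# Finite-Time Reconstruction of Interturn Faults in IPMSMs with Unknown Parameters and Switched Voltages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact reconstruction of an inter-turn short-circuit fault in a permanent magnet synchronous motor that may already be faulty when monitoring starts. The finite-time observer of Ortega *et al.* (arXiv:2505.23125) requires known motor parameters and an interval excitation condition. We show that this condition never holds, and that the stator equations alone do not determine the fault when its axis is unknown. We therefore add the equation of the shorted loop, with unknown constant parameters, an inductance that may vary sinusoidally with position, and time constants different from those of the stator.

Our main result assumes that the voltage, or one of its derivatives, jumps along each of two directions at six rotor angles that are distinct modulo $\pi$. Three linear least squares problems then give the exact resistance, both inductances, magnet flux, fault axis and fault severity factor, for salient and isotropic motors alike. Small measurement errors cause at most proportional estimation errors.

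We also prove two complements. If the motor parameters are known, switching can be replaced by analytic operation that tends to a rotating periodic regime. If the fault axis is known and the rotor covers half an electrical turn, the switching condition gives the four motor parameters without the loop equation. In that case the fault can be recovered in finite time if and only if the motor is salient.

*Index Terms:* inter-turn short circuit, adaptive observer, finite convergence time, identifiability.

## I. Introduction

An inter-turn short-circuit fault (ITSCF) in a permanent magnet synchronous motor (PMSM) closes a loop inside the stator winding. The current $i_f$ in this loop is not measured, and it can overheat the insulation. A model-based monitor tries to recover the fault severity factor $\eta i_f$, where $\eta$ is the fraction of shorted turns. It needs the motor parameters, which drift during operation and are harder to estimate once the fault is present. Three lines of work bear on this problem.

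**[W1]** Ortega, Bobtsov, Fang, Texis-Loaiza and Schiffer [1] give two observers of $\eta|i_f|$ for known motor parameters. The first is linear and converges at a rate fixed by the motor. The second is a generalized parameter estimation-based observer (GPEBO) [2], with finite convergence time (FCT) under an interval excitation (IE) assumption on its regressor. For isotropic motors with known magnet flux, they estimate the resistance and inductance asymptotically under another IE assumption. They do not treat adaptation for salient motors, or prove convergence of the adaptive fault observers. All our references to [1] concern its arXiv version of May 2025.

**[W2]** Zezula *et al.* [3] write the faulty motor as a healthy motor plus a first-order loop driven by the phase voltage, and validate this model experimentally. The diagnostic scheme used in [4] adapts the resistance and a single inductance $L_d\approx L_q$. After detection, it locates the fault and estimates two loop parameters. Gu [5] showed that $\eta$ and the fault resistance cannot be estimated separately.

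**[W3]** The current ripple caused by pulse width modulation (PWM) has been used to detect and locate ITSCFs [6], [7]. Inverter-induced current slopes have been used to identify the parameters of healthy motors [8].

We take the linear observer and the GPEBO construction from [W1], the loop model from [W2], and the use of switching as excitation from [W3]. We first show that the IE assumption of the GPEBO of [1] is never satisfied, and that FCT requires more information than that observer uses (Proposition 1). We then give three solutions.

**[S1]** *Known motor parameters.* With the loop equation (Assumption 1), we obtain FCT on any window, without probing, for analytic signals that tend to a rotating periodic regime (Proposition 2).

**[S2]** *All parameters unknown.* This is the main result (Proposition 3). With the loop equation and a switching condition (Assumption 2), the motor parameters, the loop parameters, the fault axis and $\eta|i_f|$ are recovered exactly, for any saliency. The switching condition involves only the voltage and the rotor angle. No excitation is assumed of any regressor, and no initial guess is needed.

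**[S3]** *Arbitrary fault current.* With a known fault axis, the switching condition and half an electrical turn, the four motor parameters are recovered without the loop equation. FCT for the fault is then possible exactly when $L_d\ne L_q$ (Proposition 4).

To our knowledge, [S2] and [S3] are the first guarantees of exact reconstruction for an already faulty salient motor with unknown parameters.

Section II states the model and the problem. Sections III, IV and V contain the three solutions, and Section VI concludes. The appendices list the acronyms, derive the loop equation, describe the least squares (LS) estimator and prove the error bound.

## II. Fault Model and Problem Formulation

### A. Model of the faulty motor

The measured signals are the current $i_{dq}$, the piecewise continuous voltage $v_{dq}$ and the continuous electrical speed $\omega$. The rotor angle is $\theta_0+\theta(t)$, where $\theta(t):=\int_0^t\omega$ and $\theta_0$ may be unknown. Define

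$$
\mathcal J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad u:=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\quad q:=\mathcal Ju,\quad i:=e^{\mathcal J\theta}i_{dq},\quad v:=e^{\mathcal J\theta}v_{dq},
$$

$$
L:=L_d\,uu^\top+L_q\,qq^\top,\qquad G:=L^{-1},\qquad V(t):=\int_0^tv,\qquad \mathcal I(t):=\int_0^ti .
$$

For any vector, the subscript $dq$ denotes multiplication by $e^{-\mathcal J\theta}$. The motor parameters are $R_s,L_d,L_q>0$ and the magnet flux $\phi$. In these coordinates the stator equations of [1, Lemma 1] read

$$
\dot\psi=v-R_sx,\qquad \psi=Lx+\phi u,\qquad x=i+F. \tag{1}
$$

Here $F=fa$ with $f:=\frac{2\eta}{3}i_f$, and the constant unit vector $a$ is the *fault axis*. For phase A it equals $e^{-\mathcal J\theta_0}\mathrm{col}(1,0)$, and for the other phases it is rotated by $\pm2\pi/3$. We put $n:=\mathcal Ja$ and let $\vartheta$ be the angle from $a$ to $u$. Thus $a^\top u=\cos\vartheta$, $n^\top u=\sin\vartheta$, and $\vartheta-\theta$ is constant.

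Fix a window $[0,T]$.

**Assumption 1.** On $[0,T]$ either the motor is healthy, that is, $F\equiv0$, or

$$
\frac{d}{dt}(\ell f)=-rf-a^\top v,\qquad \ell=\ell_d\cos^2\vartheta+\ell_q\sin^2\vartheta. \tag{2}
$$

The unknown constants $r,\ell_d,\ell_q>0$ satisfy $\ell_d=\ell_q$ if $L_d=L_q$, and

$$
c_d:=L_d-\frac{R_s\ell_d}{r}\ne0,\qquad c_q:=L_q-\frac{R_s\ell_q}{r}\neq0 . \tag{3}
$$

**Remark 1.** Equation (2) is the voltage balance of the shorted turns. Appendix B derives it from the simulation model of [1]. It also shows that (3) holds automatically in the winding model of [3] when the zero-sequence inductance is smaller than $L_d$ and $L_q$. Condition (3) cannot simply be omitted. If $L_d=L_q$ and $c_d=0$, adding $e^{-R_st/L_d}a$ to both $x$ and $F$ changes no measurement.

With $\ell_0:=(\ell_d+\ell_q)/2$, equation (2) becomes

$$
\frac{d}{dt}(hF)=-\rho F-Bv,\qquad h:=\frac{\ell}{\ell_0},\quad \rho:=\frac r{\ell_0},\quad B:=\frac{aa^\top}{\ell_0}. \tag{4}
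$$

A healthy motor satisfies (4) with $B=0$, $h=1$ and any $\rho>0$. For a faulty motor, $(B,h,\rho)$ determine $\pm a$, $r$, $\ell_d$ and $\ell_q$. They also determine the faulty phase if $\theta_0$ is known.

Let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$ in $2\theta$, and let $\langle\cdot\rangle$ denote the mean over $\theta$. Then $h\in\mathcal T_1$, $h>0$ and $\langle h\rangle=1$.

### B. Fault detection procedure

Our goal is to compute $F(t)$ exactly for all $t\ge T$. This gives $\eta|i_f|=\frac32|F|$. The next result explains why (1) is not enough.

**Proposition 1.**

**(i)** The regressor $\Psi$ of [1, Proposition 2] is not IE, for any motor, trajectory or initial filter states.

**(ii)** Suppose that only (1) is imposed, with $f$ arbitrary and $a$ unknown. Then for any $v$, $\omega$ and $t_*\ge0$, there are two faults that produce identical measurements and different values of $|F(t_*)|$. This holds even if the motor parameters are known.

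*Proof.* In the notation of [1],
$$\Psi=\mathcal F[R_s\Phi_1-L_q\omega\Phi_2]+L_d\,p\mathcal F[\Phi_1]\in\mathbb R^2,$$
where $p=d/dt$, $\mathcal F=\lambda/(p+\lambda)$ and $L_d\dot\Phi_1=-R_s\Phi_1+\omega L_q\Phi_2$. Hence $(p+\lambda)\Psi=0$ and $\Psi(t)=e^{-\lambda t}\Psi(0)$. The matrix $\int\Psi\Psi^\top$ therefore has rank at most one on every interval.

For (ii), take two nonparallel axes $a,a'$. Let $x,x'$ solve the first two equations of (1) with $x(t_*)-x'(t_*)=a$. Define $f,f'$ by $x-x'=fa-f'a'$. Both faults give the same current $i=x-fa=x'-f'a'$, but $f(t_*)=1$ and $f'(t_*)=0$. ∎

Each of our designs finds the motor parameters and $\psi(T)$ from the data on $[0,T]$. For $t\geq T$ it runs the linear observer of [1], started from $\psi_{dq}(T)$:

$$
\begin{aligned}
\dot{\hat\psi}_{dq}&=v_{dq}-\omega\mathcal J\hat\psi_{dq}-R_s\hat x_{dq},\\
\hat x_{dq}&=Q^{-1}\big(\hat\psi_{dq}-\mathrm{col}(\phi,0)\big),\qquad \hat F_{dq}=\hat x_{dq}-i_{dq},
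\end{aligned} \tag{5}
$$

where $Q:=\mathrm{diag}\{L_d,L_q\}$. By (1), exact parameters and an exact initial value give $\hat F_{dq}=F_{dq}$ for all $t\ge T$. This remains true however the fault evolves after $T$, as long as (1) holds.

A *regression* below is an identity on $[0,T]$ that is affine in finitely many unknown constants. Appendix C computes a solution of such an identity by LS, without differentiating any signal. The solution need not be unique. We say that a regression *determines* a quantity if every solution gives its true value.

## III. A GPEBO Solution for Known Motor Parameters

We first suppose that $R_s,L_d,L_q,B,h,\rho$ are available. Consider the dynamic extension

$$
\begin{aligned}
&\dot\xi=v-R_sG\xi,\qquad \dot\Phi=-R_sG\Phi,\qquad \dot\zeta=-R_sG(\zeta-u),\\
&\dot\chi=-\tfrac{\rho}{h}\chi-Bv,\qquad \dot\kappa=-\tfrac\rho h\kappa,
\end{aligned} \tag{6}
$$

with $\Phi(0)=I_2$, $\kappa(0)=1$ and the other initial values zero. By (1) and (4),
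$$\psi=\xi+\Phi\psi(0)+\zeta\phi,\qquad hF=\chi+\kappa a\chi_0$$
for a scalar constant $\chi_0$. This gives the regression

$$
i-G\xi+\frac{\chi}{h}=\Big[\,G\Phi\quad G(\zeta-u)\quad -\frac\kappa h a\,\Big]\,\mathrm{col}(\psi(0),\phi,\chi_0). \tag{7}
$$

If $B=0$, the last column and $\chi_0$ are omitted.

**Lemma 1.** Let Assumption 1 hold, and let $\omega\not\equiv0$ on $[0,T]$. Then (7) has a unique solution, that is, its regressor is IE on $[0,T]$.

*Proof.* Let $(\tilde\psi_0,\tilde\phi,\tilde\chi_0)$ be the difference of two solutions, and put $\tilde x:=G\Phi\tilde\psi_0+G(\zeta-u)\tilde\phi$. By (6),

$$
\frac d{dt}(L\tilde x+\tilde\phi u)=-R_s\tilde x. \tag{8}
$$

For a healthy motor $\tilde x=0$, so $\tilde\phi u$ is constant. Since $u$ is not constant, $\tilde\phi=0$, and then $\tilde\psi_0=0$.

For a faulty motor $\tilde x=\tilde fa$, where $\tilde f:=\kappa\tilde\chi_0/h$ satisfies $\frac d{dt}(h\tilde f)=-\rho\tilde f$. Set $\tau:=R_s/\rho$ and $M:=L-\tau hI_2$. Since $\tau h=R_s\ell/r$,

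$$
a^\top Ma=c_d\cos^2\vartheta+c_q\sin^2\vartheta,\qquad n^\top Ma=(L_d-L_q)\sin\vartheta\cos\vartheta. \tag{9}
$$

By (8), $\tilde fMa+\tilde\phi u$ has zero derivative. Write its constant value as $k_1a+k_2n$. Eliminating $\tilde f$ between the two components gives

$$
(k_1-\tilde\phi\cos\vartheta)(L_d-L_q)\sin\vartheta\cos\vartheta=(k_2-\tilde\phi\sin\vartheta)(c_d\cos^2\vartheta+c_q\sin^2\vartheta).
$$

This holds on an interval of values of $\vartheta$, hence for all $\vartheta$. In view of (3), $\vartheta=0$ gives $k_2=0$, and $\vartheta=\pi/2$ then gives $\tilde\phi=0$.

If $L_d\ne L_q$, the $n$-component shows that $\tilde f=0$ whenever $\sin2\vartheta\neq0$. If $L_d=L_q$, the $a$-component shows that $c_d\tilde\chi_0e^{-\rho t}$ is constant. In both cases $\tilde\chi_0=0$. Thus $\tilde x=0$ and $\tilde\psi_0=0$. ∎

It remains to find $B,h,\rho$. When the motor parameters are known, the signal
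$$y:=G\big(\xi+(\zeta-u)\phi\big)-i=F-G\Phi\psi(0)$$
is available. Let $\mathcal W_0$ be the span, with constant coefficients, of the columns of $G\Phi$ and of $\frac d{dt}(gG\Phi)$, $g\in\mathcal T_1$. Its dimension is at most eight. Equation (4) gives

$$
\frac d{dt}(hy)+\rho y+Bv\in\mathcal W_0. \tag{10}
$$

We read (10) as a regression in 14 unknowns: two coefficients of $h$ (whose mean is one), $\rho$, three entries of the symmetric matrix $B$, and eight coordinates in $\mathcal W_0$.

**Proposition 2.** Let Assumption 1 hold and let the motor parameters be known. Suppose that $\omega$ and $v$ extend from $[0,T]$ to real-analytic signals on $[0,\infty)$ such that $(u,\omega,v)-(u_*,\omega_*,v_*)\to0$, where:

- the triple $(u_*,\omega_*,v_*)$ is continuous and periodic;
- $\omega_*$ never vanishes;
- $v_*$ has zero mean and is not confined to a line.

Then, however small $T>0$ is, (10) determines $B$, and also $h$ and $\rho$ if $B\neq0$. Consequently (7) and (5) give $\hat F_{dq}(t)=F_{dq}(t)$ for all $t\ge T$.

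*Proof.* Extend $F$ and $\Phi$ to $[0,\infty)$ by (4) and (6). Let $(\hat h,\hat\rho,\hat B)$ belong to any solution of (10). Since $F-y=G\Phi\psi(0)$, the signal $\frac d{dt}(\hat hF)+\hat\rho F+\hat Bv$ equals an element of $\mathcal W_0$ on $[0,T]$. By analyticity the equality holds on $[0,\infty)$.

Every element of $\mathcal W_0$ tends to zero, because $G$ is uniformly positive definite and $\omega$ is bounded. Equation (4) is exponentially stable. Hence $F-F_*\to0$ and $\dot F-\dot F_*\to0$, where $F_*=f_*a$ is its periodic solution in the limit regime. A periodic signal that tends to zero vanishes, so in that regime

$$
\frac d{dt}(\hat hF_*)+\hat\rho F_*+\hat Bv_*=0 .
$$

For a healthy motor this gives $\hat B=0$.

For a faulty motor, multiplication by $n^\top$ gives $\hat Bn=0$, so $\hat B=\beta B$ for a scalar $\beta$. Subtracting $\beta$ times (4), we get

$$
\frac d{dt}(kf_*)=-\sigma f_*,\qquad k:=\hat h-\beta h,\quad \sigma:=\hat\rho-\beta\rho .
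$$

By (4) and the hypotheses on $v_*$, the function $f_*$ has zero mean and is not identically zero.

Suppose $\sigma\ne0$. At a maximum or minimum of the periodic function $kf_*$ we would have $f_*=0$, hence $kf_*=0$. Then $kf_*\equiv0$ and so $f_*\equiv0$, a contradiction.

Thus $\sigma=0$ and $kf_*$ is constant. The constant is zero because $f_*$ has a zero. Since $\omega_*\ne0$, the polynomial $k$ vanishes on an interval of angles, hence everywhere. Taking means gives $\beta=1$, so $(\hat h,\hat\rho,\hat B)=(h,\rho,B)$.

Finally, $\omega\not\equiv0$ on $[0,T]$ by analyticity, and Lemma 1 applies. ∎

**Remark 2.** The hypotheses on the signals hold, for example, when $\omega$ and $v_{dq}$ are nonzero constants.

## IV. An Adaptive Solution with Finite Convergence Time

### A. Proposed observer

Now $R_s,L_d,L_q,\phi$ are unknown as well.

**Assumption 2.** For some integer $m\ge0$, on $[0,T]$ the speed $\omega$ is $C^{m+1}$, and $V$ is $C^m$ and piecewise $C^{m+1}$. There are linearly independent vectors $d_1,d_2\in\mathbb R^2$ with the following property. For each $j\in\{1,2\}$, the signal $v^{(m)}$ jumps by a nonzero multiple of $d_j$ at six instants of $(0,T)$ whose angles $\theta$ are distinct modulo $\pi$.

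Other jumps are allowed. The observer does not need to know $m$, the directions or the instants.

For signals $s_1,\dots,s_k$, let $\mathcal W(s_1,\dots,s_k)$ be the span, with constant coefficients, of the products

$$
g(\theta)\,s\quad\text{and}\quad\omega\,g(\theta)\,s,\qquad g\in\mathcal T_4,
$$

where $s$ is $1$, $\cos\theta$, $\sin\theta$ or a component of some $s_j$. This space is finite dimensional. A vector signal belongs to it if its components do.

Let $K$ be the traceless part of $B$. Then $B=K+\|K\|I_2$, where $\|\cdot\|$ is the spectral norm, and

$$
hG+B=N:=\gamma_d\,uu^\top+\gamma_q\,qq^\top+K,\qquad \gamma_d=\frac h{L_d}+\|K\|,\quad\gamma_q=\frac h{L_q}+\|K\|.
$$

The observer has three steps.

**Step 1.** Solve the regression

$$
h\frac{di}{dt}-Nv\in\mathcal W(\mathcal I,i,V). \tag{11}
$$

The unknowns are $h,\gamma_d,\gamma_q\in\mathcal T_1$ with $\langle h\rangle=1$, the traceless symmetric matrix $K$, and the coordinates in $\mathcal W$. They are treated as independent. Compute

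$$
B=K+\|K\|I_2,\qquad \frac1{L_d}=\langle\gamma_d\rangle-\|K\|,\qquad \frac1{L_q}=\langle\gamma_q\rangle-\|K\|. \tag{12}
$$

If $K=0$, declare the motor healthy and set $h=1$.

**Step 2.** Form $\Gamma:=G+B/h$ and $w:=i-\Gamma V$. Solve

$$
h\dot w+R_s\,hG^2V+\rho\,\frac{BV}{h}\in\mathcal W(\mathcal I,w) \tag{13}
$$

for $R_s$, $\rho$ and the coordinates in $\mathcal W$. The term in $\rho$ is absent for a healthy motor.

**Step 3.** Solve (7), and start (5) from $\psi(T)=\xi(T)+\Phi(T)\psi(0)+\zeta(T)\phi$.

**Proposition 3 (main result).** Consider (1) under Assumptions 1 and 2, with all parameters, the fault axis and the initial conditions unknown.

**P1.** The true parameters satisfy (11) and (13).

**P2.** Whichever solutions are selected, Steps 1–3 decide correctly whether the motor is faulty. They return the exact $R_s,L_d,L_q,\phi,B$, and also the exact $h,\rho$ if it is faulty. Moreover,
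$$
\hat F_{dq}(t)=F_{dq}(t),\qquad |\hat F_{dq}(t)|=\tfrac{2\eta}3|i_f(t)|,\qquad\forall t\ge T .
$$

**P3.** Suppose that $v$ is bounded and that the measurement errors in $i_{dq}$, $v_{dq}$ and $\omega$ never exceed a known $\varepsilon$. Use the regularized estimator (22), and declare the motor healthy, with $B=0$ and $h=1$, when the estimate of $\|K\|$ is at most $\sqrt\varepsilon$. There are $\varepsilon_0,c>0$, depending on the motor, the fault and the noise-free trajectory, such that for $\varepsilon\le\varepsilon_0$ the decision is correct. The errors in the parameters listed in P2, and in $\hat F_{dq}(t)$ for all $t\ge T$, are then at most $c\varepsilon$.

*Proof of P1.* The idea is to express $F$ through measured signals, with trigonometric polynomial coefficients. Let $\tau$ and $M$ be as in Lemma 1, and put
$$z:=\psi-\tau hF=Li+\phi u+MF.$$
By (1), (4) and $\tau\rho=R_s$, the fault current cancels from the derivative of $z$:
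$$\dot z=(I_2+\tau B)v-R_si.$$

For a faulty motor define

$$
C:=\frac{a}{c_dc_q}\Big[(c_q\cos^2\vartheta+c_d\sin^2\vartheta)\,a^\top-\frac{(c_d-c_q)^2}{L_d-L_q}\sin\vartheta\cos\vartheta\;n^\top\Big].
$$

The second term is omitted when $L_d=L_q$, in which case $c_d=c_q$. The entries of $C$ lie in $\mathcal T_1$. From (9) and the identity

$$
(c_q\cos^2\vartheta+c_d\sin^2\vartheta)(c_d\cos^2\vartheta+c_q\sin^2\vartheta)=c_dc_q+(c_d-c_q)^2\sin^2\vartheta\cos^2\vartheta
$$

we obtain $CMa=a$. For a healthy motor put $C=0$. In both cases $F=CMF$, that is,

$$
F=C\big[z(0)+(I_2+\tau B)V-R_s\mathcal I-Li-\phi u\big]. \tag{14}
$$

Next let

$$
H:=G(R_sI_2+\dot L)=R_sG+\omega(L_d-L_q)\Big(\frac{uq^\top}{L_d}+\frac{qu^\top}{L_q}\Big).
$$

Its entries lie in $\mathcal T_1+\omega\mathcal T_1$. Equations (1) and (4) give

$$
\dot x=Gv-Hx-\frac{\phi}{L_q}\omega q,\qquad h\dot F=-(\rho+\dot h)F-Bv. \tag{15}
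$$

Since $i=x-F$,

$$
h\frac{di}{dt}-Nv=-hHi+\big[(\rho+\dot h)I_2-hH\big]F-\frac\phi{L_q}h\omega q .
$$

The matrices multiplying $i$ and $F$ have entries in $\mathcal T_2+\omega\mathcal T_2$, and the coefficients in (14) lie in $\mathcal T_2$. Substituting (14) proves (11).

For (13), put $\bar x:=x-GV$ and $\bar F:=F+BV/h$, so that $w=\bar x-\bar F$. Then

$$
\frac d{dt}(L\bar x+\phi u)=-R_sx,\qquad \frac d{dt}(h\bar F)=-\rho F, \tag{16}
$$

which expands to

$$
\dot{\bar x}=-R_sG^2V-H\bar x-\frac\phi{L_q}\omega q,\qquad h\dot{\bar F}=\rho\frac{BV}h-(\rho+\dot h)\bar F. \tag{17}
$$

The left side of (13) therefore equals

$$
-hHw+\big[(\rho+\dot h)I_2-hH\big]\bar F-\frac\phi{L_q}h\omega q .
$$

By (16), the signal $L\bar x+\phi u-\tau h\bar F=Lw+\phi u+M\bar F$ has derivative $-R_si$, and its initial value is $z(0)$. Since $\bar F$ is parallel to $a$, or zero for a healthy motor,
$$\bar F=C[z(0)-R_s\mathcal I-Lw-\phi u].$$
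The same count of degrees proves (13).

*Proof of P2.* Integrating (1) and (4) shows, by induction on the order of differentiation, that $x$, $F$ and $i$ are $C^m$. Then $\mathcal I$ is $C^{m+1}$, and so are $\bar x$, $\bar F$ and $w$ by (16). Hence

$$
\mathcal W(\mathcal I,i,V)\subset C^m,\qquad \mathcal W(\mathcal I,w)\subset C^{m+1}.
$$

*Step 1.* Let $\hat h$ and $\hat N=\hat\gamma_duu^\top+\hat\gamma_qqq^\top+\hat K$ come from any solution of (11). Both $\hat h\frac{di}{dt}-\hat Nv$ and $\frac{di}{dt}-\Gamma v$ agree almost everywhere with $C^m$ functions. So does $(\hat h\Gamma-\hat N)v$. The $m$-th derivative of this signal cannot jump, so by the Leibniz rule

$$
(\hat h\Gamma-\hat N)d_j=0
$$

at six angles distinct modulo $\pi$, for $j=1,2$. Multiplication by $hu^\top$ gives, at these angles,

$$
h\Big(\frac{\hat h}{L_d}-\hat\gamma_d\Big)u^\top d_j+|u|^2\,u^\top(\hat hB-h\hat K)d_j=0 .
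$$

Every element of $\mathcal T_1$ is a quadratic form in $u$, so the left side is a binary form of degree five in $u$. It has six distinct projective zeros and therefore vanishes identically. The same argument applies to multiplication by $hq^\top$. Since $d_1,d_2$ are independent,

$$
\hat h\,\Gamma=\hat N\quad\text{for all }\theta. \tag{18}
$$

Multiplying (18) by $q^\top$ on the left and $u$ on the right yields

$$
\frac{\hat h}h\,q^\top Bu=q^\top\hat Ku .
$$

Because $\hat K$ is symmetric and traceless, the right side is a linear combination of $\cos2\theta$ and $\sin2\theta$. It vanishes identically only if $\hat K=0$.

If the motor is healthy, it follows that $\hat K=0$. Then (18) gives $\hat\gamma_d=\hat h/L_d$ and $\hat\gamma_q=\hat h/L_q$. Since $\langle\hat h\rangle=1$, the formulas (12) are exact.

If the motor is faulty, $q^\top Bu=-\sin(2\vartheta)/(2\ell_0)$. Thus $q^\top\hat Ku$ vanishes at $\vartheta=0$ and must be a multiple of $\sin2\vartheta$. Hence $\hat h/h$ is constant, and comparison of the means gives $\hat h=h$. Now $q^\top(\hat K-K)u\equiv0$, so $\hat K=K\neq0$. Finally (18) gives $\hat\gamma_d=\gamma_d$ and $\hat\gamma_q=\gamma_q$, and (12) is again exact.

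*Step 2.* Let $\tilde R,\tilde\rho$ be the errors of a solution of (13). Then $(\tilde RhG^2+\tilde\rho B/h)V$ is $C^{m+1}$. Its derivative of order $m+1$ cannot jump, so

$$
\Big(\tilde R\,hG^2+\tilde\rho\,\frac Bh\Big)d_j=0
$$

at the six angles associated with $d_j$. If $B=0$, this gives $\tilde R=0$.

Otherwise choose $j$ with $n^\top d_j\ne0$ and multiply by $n^\top$. We get $\tilde R\,n^\top G^2d_j=0$ at six angles. The function $n^\top G^2d_j$ lies in $\mathcal T_1$ and has the nonzero mean $\frac12(L_d^{-2}+L_q^{-2})\,n^\top d_j$. It has at most two zeros modulo $\pi$, so $\tilde R=0$. Then $\tilde\rho Bd_1=\tilde\rho Bd_2=0$, and $\tilde\rho=0$.

*Step 3.* Assumption 2 implies $\omega\not\equiv0$. By Lemma 1, $\psi(0)$ and $\phi$ are exact. Thus (5) runs with exact parameters and an exact initial value.

Claim P3 is proved in Appendix D. ∎

### B. Discussion

**(i) PWM supply.** When one inverter leg commutates alone, $v$ jumps along the axis of that phase. Suppose that two legs each commutate alone twice per carrier period. Suppose also that $\omega$ is $C^1$ and nonzero, and that the rotor turns by less than $\pi$ in three periods. Then Assumption 2 holds with $m=0$ on a window of three PWM periods. The speed need not be constant, and no signal is injected.

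**(ii) Smooth supply.** With an averaged inverter model, one can add to the controller output a probe whose $m$-th derivative has the required jumps. A smooth feedback law with smooth references produces a $C^m$ signal from the $C^m$ currents, so it cannot cancel these jumps. The probe may be arbitrarily small and $m$ arbitrarily large. Some excitation is necessary, since a healthy motor in steady state provides only two equations for its four parameters.

**(iii) The short-circuit current.** By [5], one cannot expect to recover $\eta$ and $i_f$ separately. For the model of [1], formula (21) and $0<\eta\le1$ give the computable bounds
$$
\tfrac32|F|\le|i_f|\le\Big(1+\frac r{R_s}\Big)|F|,\qquad r=\frac{\rho}{\operatorname{tr}B},
$$
as long as the fault parameters remain unchanged.

**(iv) Cost and limitations.** The three steps process the same recorded window, and they use the instantaneous voltage and current rather than their PWM averages. The space $\mathcal W(\mathcal I,i,V)$ has 162 scalar generators, a number we have not tried to minimize. The constants in P3 are not uniform, and poor conditioning should be expected for very short windows, weak probes or incipient faults.

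## V. Estimation of $R_s$, $L_d$, $L_q$ and $\phi$ for Arbitrary Fault Currents

An intermittent fault need not obey (2). By Proposition 1, we cannot give up both the loop equation and knowledge of the axis. We now assume that $a$ is known, as it is for a given phase when the rotor position is measured. As in [1, Section V], we use the component of the current orthogonal to the fault. Put

$$
i_n:=n^\top i=n^\top x,\qquad \mathcal I_n:=n^\top\mathcal I,\qquad w_n:=i_n-n^\top GV .
$$

We solve, in this order, the regressions

$$
\begin{aligned}
\sin2\vartheta\,\Big(\frac{di_n}{dt}-n^\top Gv\Big)&\in\mathcal W(\mathcal I_n,i_n,V)&&\text{for }1/L_d,\ 1/L_q,\\
\sin2\vartheta\,\big(\dot w_n+R_s\,n^\top G^2V\big)&\in\mathcal W(\mathcal I_n,w_n)&&\text{for }R_s,
\end{aligned} \tag{19}
$$

$$
i_n-n^\top G\xi=n^\top G\Phi\,\psi(0)+n^\top G(\zeta-u)\,\phi\qquad\text{for }\psi(0),\ \phi. \tag{20}
$$

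We then start (5) as in Step 3.

**Proposition 4.** Consider (1) with $a$ known and $f$ arbitrary. Let Assumption 2 hold, and let $\theta([0,T])$ have length at least $\pi$.

**(i)** The true parameters satisfy (19) and (20), and these regressions determine $L_d,L_q,R_s,\phi$.

**(ii)** If $L_d\ne L_q$, then $\hat F_{dq}(t)=F_{dq}(t)$ for all $t\ge T$.

**(iii)** If $L_d=L_q$, the error is $O(e^{-R_st/L_d})$. No observer achieves FCT, or a faster exponential rate, for all $f$.

*Proof.* Write $x=i_nn+x_aa$. Integrating the $n$-component of (1) gives

$$
\tfrac12(L_d-L_q)\sin2\vartheta\;x_a=n^\top\big(\psi(0)+V-\phi u\big)-R_s\mathcal I_n-(n^\top Ln)\,i_n .
$$

In the $n$-component of the first equation of (15), $x_a$ has the coefficient $-n^\top Ha$. This is $L_d-L_q$ times an element of $\mathcal T_1+\omega\mathcal T_1$. After multiplication by $\sin2\vartheta$, the identity above eliminates $x_a$ and yields the first line of (19).

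The same identity holds with $a^\top\bar x$ and $w_n=n^\top\bar x$ in place of $x_a$ and $i_n$, and with the term $V$ deleted. Together with the first equation of (17), which uses only (1), it yields the second line. Equation (20) follows from $\psi=\xi+\Phi\psi(0)+\zeta\phi$.

As before, $x$ is $C^m$ and $\bar x$ is $C^{m+1}$, whatever $f$ is. Let $\tilde G$ be the error in $G$ for a solution of the first regression. The jump argument shows that $\sin2\vartheta\;n^\top\tilde Gd_j\in\mathcal T_2$ has six zeros modulo $\pi$. A nonzero element of $\mathcal T_2$ has at most four. Hence $n^\top\tilde G=0$ for all $\vartheta$. The values $\vartheta=0$ and $\vartheta=\pi/2$ show that $1/L_q$ and $1/L_d$ are exact. In the same way, the second regression gives $\tilde R\,n^\top G^2=0$, so $R_s$ is exact.

For the difference of two solutions of (20), the signal $\tilde x$ in the proof of Lemma 1 has the form $\tilde fa$. By (8),

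$$
\tfrac12(L_d-L_q)\sin2\vartheta\;\tilde f+\tilde\phi\sin\vartheta
$$

is constant. The window contains an instant with $\sin\vartheta=0$, so the constant is zero. It also contains one with $\cos\vartheta=0$, so $\tilde\phi=0$. This proves (i).

If $L_d\neq L_q$, then $\tilde x=G\Phi\tilde\psi_0$ vanishes whenever $\sin2\vartheta\ne0$. Hence $\tilde\psi_0=0$, which proves (ii).

If $L_d=L_q$, the norm of the error of (5) is a constant multiple of $e^{-R_st/L_d}$. Adding $e^{-R_st/L_d}a$ to both $x$ and $F$ preserves (1) and all measurements. At each time, any observer therefore errs by at least $\frac12e^{-R_st/L_d}$ on one of these two faults. This proves (iii). ∎

## VI. Concluding Remarks

Under Assumptions 1 and 2, an ITSCF and all the electrical parameters of a salient or isotropic PMSM can be recovered exactly from one window by linear LS. Proposition 2 replaces the switching condition by a rotating periodic regime when the motor parameters are known. Proposition 4 replaces the loop equation by knowledge of the fault axis and half a turn of the rotor.

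The results concern a model with linear magnetics and sinusoidal magnet flux, and we report no simulations or experiments. The following points remain open:

- smaller regressors, and explicit values for the constants in P3;
- the effects of sampling, dead time and saturation;
- simultaneous faults in several phases during the identification window.

## Appendix A: List of Acronyms

| Acronym | Meaning |
|---|---|
| FCT | Finite convergence time |
| GPEBO | Generalized parameter estimation-based observer |
| IE | Interval excitation, or interval exciting |
| (I)PMSM | (Interior) permanent magnet synchronous motor |
| ITSCF | Inter-turn short-circuit fault |
| LS | Least squares |
| PWM | Pulse width modulation |

## Appendix B: Derivation of the Loop Equation

In our coordinates, the third voltage equation of [1, Appendix E] is

$$
0=\eta R_s\,a^\top i+(\eta R_s+R_f)i_f+\dot\psi_f,\qquad \psi_f=\eta\,a^\top(Li+\phi u)+\tfrac23\eta^2L_{AA}\,i_f .
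$$

Here $R_f\geq0$ is the fault resistance and $\frac23\eta^2L_{AA}$ is the self-inductance of the shorted turns. Put $\ell:=L_{AA}-a^\top La$, so that $\psi_f=\eta(a^\top\psi+\ell f)$. Substitute $a^\top\dot\psi=a^\top v-R_sa^\top i-R_sf$ and divide by $\eta$. This gives the differential equation in (2), with

$$
r=\frac{3(\eta R_s+R_f)}{2\eta^2}-R_s>0. \tag{21}
$$

If $L_{AA}$ has the usual form, affine in $\cos2\vartheta$ and constant for an isotropic motor, then $\ell$ has the form stated in Assumption 1. The condition $\ell>0$ says that the magnetic energy is positive definite.

The series-parallel winding model of [3, Eqs. (9), (13), (14)], with sinusoidal magnet flux, also has the form (1), (2). Up to a common positive factor, its coefficients are

$$
r=\Big[n_b(1-\eta)+\frac\eta3\Big]R_s+\frac{R_f}\eta,\qquad \ell_d=n_b(\eta_s-\eta)\frac{2L_d+L_0}3+\frac\eta3L_0,
$$

and likewise for $\ell_q$. Here $n_b$ is the number of parallel branches and $L_0$ is the zero-sequence inductance. The numbers $\eta\le\eta_s\le1$ are the shorted fractions of a branch and of a coil. If $L_0<\min\{L_d,L_q\}$, termwise comparison gives $\ell_d/r<L_d/R_s$ and $\ell_q/r<L_q/R_s$. Thus (3) holds for every such fault.

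## Appendix C: Least Squares with a Singular Gram Matrix

Each regression above can be written as $Y_0=\Psi_0\mu$. The entries of $Y_0$ and $\Psi_0$ are sums of available signals and derivatives of available signals; for instance, $g\frac{di}{dt}=\frac d{dt}(gi)-\omega\frac{dg}{d\theta}i$. Apply the filter $\mathcal F=\lambda/(p+\lambda)$, $\lambda>0$, with zero initial state, and use

$$
\mathcal F[\dot s]=\lambda\big(s-s(0)\big)-\lambda\mathcal F[s-s(0)].
$$

This produces $Y=\Psi\mu$ without differentiation. The filter is injective, so both regressions have the same solutions. With $\|\cdot\|_2$ the norm of $L^2(0,T)$, our estimator is

$$
\hat\mu\in\arg\min_\nu\ \|Y-\Psi\nu\|_2^2+\varepsilon^2|\nu|^2 . \tag{22}
$$

It requires only the solution of the linear system $\big(\int_0^T\Psi^\top\Psi+\varepsilon^2I\big)\hat\mu=\int_0^T\Psi^\top Y$. For exact data and $\varepsilon=0$, the minimizers are precisely the solutions of the regression.

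A linear function $\Pi\mu$ is determined if and only if $\Pi\nu=0$ whenever $\|\Psi\nu\|_2=0$. This is the classical notion of an estimable function [9]; see [10] for related work on partial excitation. The following is a standard regularization argument.

**Lemma 2.** Let $Y=\Psi\mu$ determine $\Pi\mu$. Let $\hat\mu$ be computed by (22) from data $Y',\Psi'$ with $\|Y'-Y\|_2+\|\Psi'-\Psi\|_2\le c_0\varepsilon$, where $\varepsilon>0$. Then $|\Pi(\hat\mu-\mu)|\le c\varepsilon$, with $c$ independent of $\varepsilon$ and of the perturbation.

*Proof.* The cost at $\nu=\mu$ is at most $c_1^2\varepsilon^2$, where $c_1^2:=c_0^2(1+|\mu|)^2+|\mu|^2$. Hence $|\hat\mu|\le c_1$ and $\|Y'-\Psi'\hat\mu\|_2\le c_1\varepsilon$. It follows that
$$\|\Psi(\hat\mu-\mu)\|_2\le\big(c_1+c_0(1+c_1)\big)\varepsilon.$$
Since $\Pi$ vanishes on the kernel of $\nu\mapsto\Psi\nu$ and the dimension is finite, $|\Pi\nu|\le c_2\|\Psi\nu\|_2$ for some $c_2$ and all $\nu$. ∎

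## Appendix D: Proof of Claim P3

On $[0,T]$ the error in $\theta$ is at most $T\varepsilon$. The errors in $i,v,\mathcal I,V$, and hence in the filtered data of Step 1, are therefore $O(\varepsilon)$ uniformly on the window.

By the proof of P2, regression (11) determines the linear functions $K$, $\langle\gamma_d\rangle$ and $\langle\gamma_q\rangle$ of its unknowns. It also determines $h$ if the motor is faulty. By Lemma 2, their errors are $O(\varepsilon)$. For small $\varepsilon$, the estimate of $\|K\|$ is thus below $\sqrt\varepsilon$ if $K=0$ and above it otherwise, so the decision is correct.

The formulas (12) are locally Lipschitz, so $L_d,L_q,B$ have errors $O(\varepsilon)$. For a faulty motor the same holds for $a$, up to a sign that is absorbed by $\chi_0$. The estimates of $L_d,L_q,h$ stay bounded away from zero.

Consequently the filtered data of Step 2 have errors $O(\varepsilon)$. Lemma 2 gives the same order for $R_s$ and, in the faulty case, for $\rho$. By Gronwall's inequality, the solutions of (6) have errors $O(\varepsilon)$ on $[0,T]$. Lemmas 1 and 2 then give errors $O(\varepsilon)$ in $\phi$ and $\psi_{dq}(T)$.

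For $t\ge T$, the flux $\psi$ is bounded, since $\dot\psi=v-R_sG(\psi-\phi u)$ and $v$ is bounded. Let $\omega'$ be the measured speed and put $\tilde\psi:=\hat\psi_{dq}-\psi_{dq}$. Then

$$
\dot{\tilde\psi}=-\big(\omega'\mathcal J+\hat R_s\hat Q^{-1}\big)\tilde\psi+O(\varepsilon),
$$

uniformly in $t$. The matrix $\mathcal J$ is skew-symmetric, and $\hat R_s\hat Q^{-1}\ge\frac{R_s}{2\max\{L_d,L_q\}}I_2$ for small $\varepsilon$. Differentiating $|\tilde\psi|^2$ gives $\sup_{t\ge T}|\tilde\psi(t)|=O(\varepsilon)$. The output equations in (5) give the same bound for $\hat F_{dq}-F_{dq}$. ∎
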